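# Universal Q-Learning in Continuous MDPs with Unawareness

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot learning on its own faces a continuous state space, actions it has not yet discovered, and no way of knowing how fine a discretization is fine enough. Existing guarantees on its long-run average reward rely on mixing, smoothness, or a bounded relative value function. We show that none of these is needed. Greedy Q-learning, run along one trajectory on a slowly refined grid, almost surely earns at least the optimal gain of the worst limit point of that trajectory. This holds in every weakly continuous MDP with a compact state space, and extends to discontinuous ones. In particular, Q-learning is optimal whenever the optimal gain does not depend on the initial state. Under a mild condition on the step size, we determine exactly how fast the grid, the action list, and the horizon may grow. We also show that no learner that freezes its estimates, as R-MAX does, has this property. Finally, we extend the guarantee to robots that cannot observe their state.

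## 1 INTRODUCTION

The simplest way to apply reinforcement learning to a robot is to cut its state space into cells and treat each cell as a state. The resulting process is not Markov. Two postures of a walking robot may lie in the same cell, although one leads to a steady gait and the other to a fall. Continuity makes such errors small over a fixed horizon, but walking is judged by its long-run average speed, and over an unbounded horizon small errors can add up.

Rong, Halpern, and Saxena (2020) (RHS from now on) modeled such tasks as continuous *MDPs with unawareness* (MDPUs), in which the decision maker (DM) must also discover her actions. They proposed running URMAX, a variant of R-MAX, on finer and finer discretizations. Their goal was a single method that becomes near-optimal on every task, assuming only compactness and continuity.

Their argument does not reach this goal. It treats cells as Markov states, and it infers from continuity that some level of discretization is near-optimal, which can fail (Example 2.1). Other work on average reward in continuous spaces adds ergodicity or smoothness assumptions (Section 5). This leaves a basic question. What can one learner guarantee in *every* continuous MDP?

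In this paper we answer the question using ordinary Q-learning. Let $R(t)$ be the reward earned by time $t$. Let $g(s)$ be the best average reward available from state $s$ to a DM who knows the dynamics and all the actions. Let $\Omega$ be the set of limit points of the learner's own trajectory. We prove that

$$\liminf_{t\to\infty}\frac{R(t)}{t}\ \ge\ \inf_{s\in\Omega}g(s)\qquad\text{almost surely.}\tag{1}$$

The dynamics may be deterministic, chaotic, or full of traps. The learner has no resets and no modulus of continuity. If $g$ is constant, then (1) says that she plays optimally. No learner satisfies (1) with $\Omega$ replaced by the set of visited states.

We then characterize the schedules of discretization for which (1) holds. The mesh and the planning horizon need not be related, although the usual error bounds multiply one by the other. The choice of algorithm does matter: a learner that freezes its estimates fails under every schedule. We also give a polynomial bound on the learning time at the right level, and a version of (1) for hidden states.

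The proof does not show that the Q-values converge, or that they approximate any value function. It shows that they stay above a floor, and that the average reward is almost as large as the suitably scaled Q-values. Neither fact requires the cells to be Markov.

## 2 CONTINUOUS MDPUS: A REVIEW

We recall the model of RHS, in the form that we need.

**States and Actions:** The state space $S$ is a compact subset of $[0,1]^d$. The action space $A$ is a separable metric space, such as a space of control paths. Action $a$ lasts for time $|a|\in(0,1]$, which is continuous in $a$. Every action can be attempted in every state; a useless action simply has a bad outcome.

Playing $a$ at $s$ produces a reward $r\in[0,|a|]$ and a state $s'$, with joint law $P(s,a)$. Any reward with a bounded rate can be rescaled to this range. Let $\mathcal P$ be the compact metrizable space of laws on $[0,1]\times S$ under weak convergence. The MDP is *continuous* if $P:S\times A\to\mathcal P$ is continuous. This allows deterministic dynamics.

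**Discontinuities:** Impacts make the dynamics of a legged robot discontinuous, so we allow a more general model. Each pair $(s,a)$ has a nonempty set $K(s,a)\subseteq\mathcal P$ of laws with $r\le|a|$, and the graph of $K$ is closed. After the DM acts, *nature* picks the law of the outcome from $K(s,a)$. It may use the whole history and information hidden from the DM.

A continuous MDP is the case $K(s,a)=\{P(s,a)\}$. Any Borel kernel $P$ is covered by taking the closure of its graph. Nature then has a choice only where $P$ is discontinuous.

**Optimal Gain:** A policy chooses actions as a Borel function of the history and an independent random seed. Let $R(t)$ be the total reward of the actions completed by time $t$. The *optimal gain* is

$$g(s)=\sup_{\text{policy}}\ \inf_{\text{nature}}\ \limsup_{t\to\infty}\frac{E_s[R(t)]}{t}.$$

For a continuous MDP this is the usual optimal average reward.

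**Awareness:** A *learner* is told $d$ and one action $b_0$. She can play an explore action $a_0$, which takes unit time, earns nothing, and leaves the state unchanged. Its $j$th play reveals an action $b_j$, with $b_j=b_0$ if the attempt fails. She can use only revealed actions. As in RHS, discovery does not depend on the state, and we take the random sequence $(b_j)$ to be drawn in advance.

Discovery is *complete* if $(b_j)$ is almost surely dense in $A$. For a nonempty open set $O$ not containing $b_0$, let $D_O(t)$ be the probability that $b_t\in O$ given that no earlier $b_j$ is. The chance of never finding $O$ is $\prod_t(1-D_O(t))$. So if these probabilities are below 1, completeness says that $\sum_tD_O(t)=\infty$ for every such $O$. This is the condition $\Psi(\infty)=\infty$ of Halpern, Rong, and Saxena (2010). Brute-force search through a countable dense set is complete.

Even with complete discovery, the gain of the initial state can be out of reach of every discretization.

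**Example 2.1:** Let $S=[0,\frac12]\cup\{1\}$ and $A=[0,\frac12]$, with actions of unit length. State 1 is absorbing and pays nothing. At any other state $s$, action $a$ leads to state 1 with probability $|s-a|$, paying nothing. Otherwise it pays 1 and leads to a uniform point of $[0,\frac12]$. This MDP is continuous, even in total variation. The policy $a=s$ has gain 1. A policy with finitely many actions is absorbed almost surely, and has gain 0.

## 3 LEARNING WITHOUT KNOWING THE RIGHT LEVEL

**Discretization:** The *cells of level $l$* are the intersections of $S$ with the $2^{dl}$ dyadic cubes of side $2^{-l}$. The cubes are half-open, except along the upper faces of $[0,1]^d$.

**The Algorithm:** The algorithm, which we call QGRID, runs in epochs $k=1,2,\dots$. Epoch $k$ has a length $T_k=2^k$, a level $l_k$, an action count $m_k$, a horizon $H_k\ge1$, and a step size $\eta_k\in(0,1]$. We drop the subscript within an epoch.

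1. Play $a_0$ until $b_0,\dots,b_m$ have been revealed.
2. Make a table with one entry $Q(z,b_i)=H$ for each level-$l$ cell $z$ and each index $0\le i\le m$. Write $V(z)=\max_iQ(z,b_i)$.
3. Repeat until time $T$ has been spent on this step. In the current cell $z$, play an action $a$ with the largest entry, breaking ties by index. Observe its duration $\tau$, its reward $r$, and the next cell $z'$. Set

$$Q(z,a)\leftarrow(1-\eta)\,Q(z,a)+\eta\,\big(r+(1-\tau/H)\,V(z')\big).$$

This is Q-learning (Watkins and Dayan 1992) with optimistic initial values. It uses no exploration bonus and no random moves. The table is reset between epochs, but the robot is not.

**Schedules:** Let $N_k=2^{dl_k}(m_k+1)$, which bounds the size of the table. *We assume throughout that $\eta_k\ln T_k\to0$.* The remaining conditions are

$$l_k,\ m_k,\ H_k\to\infty\qquad\text{and}\qquad\frac{N_kH_k}{\eta_kT_k}\to0.\tag{2}$$

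They hold for the *standard schedule*, which is $l_k=\lfloor k/(5d)\rfloor$, $m_k=\lfloor T_k^{1/5}\rfloor$, and $H_k=1/\eta_k=T_k^{1/5}$.

Let $s_0,s_1,\dots$ be the states at which the learner makes decisions, and let $\Omega$ be the set of limits of their convergent subsequences. Our main result is the following.

**Theorem 3.1:** *If the schedule satisfies (2) and discovery is complete, then for every MDPU, every initial state, and every behavior of nature, QGRID satisfies (1).*

Call a learner *universal* if $\liminf R(t)/t\ge g$ almost surely in every continuous MDPU with complete discovery and constant optimal gain $g$. Theorem 3.1 shows that QGRID is universal.

The theorem also applies when mistakes can be irreversible. If $g$ is upper semicontinuous, as it is in every finite MDP, then (1) gives $\liminf R(t)/t\ge\liminf_jg(s_j)$. The learner then earns whatever can still be earned from where she is. In general, however, the limit points cannot be left out.

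**Example 3.2:** There are two actions of unit length. State $c_0$ is absorbing and pays 1, and nothing else pays. State $c_j$ always leads to $c_{j-1}$. For each $j\ge j_0$ there is a combination lock with $j$ states. A correct action advances through lock $j$, whose last state leads to $c_j$. A wrong action leads to the start of lock $j+1$. Place the states so that $c_j$ and all states of lock $j$ converge, as $j\to\infty$, to an absorbing state $c_\infty$.

This MDP is deterministic and continuous, and $g=1$ except at $c_\infty$. If the combinations are uniformly random, a learner starting at lock $j_0$ opens some lock with probability at most $2^{1-j_0}$. So for each learner there are combinations for which she almost always earns nothing, although $g=1$ at every state she visits.

The hypotheses of Theorem 3.1 are also necessary.

**Theorem 3.3:** *QGRID is universal if and only if its schedule satisfies (2). If discovery is not complete, there is a continuous one-state MDP in which every learner is suboptimal with positive probability.*

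One might expect any good algorithm for finite MDPs to work in place of Q-learning. Say that a learner *freezes* if it has the following form. It uses epochs, levels $l_k$, and action counts $m_k$ as above. In epoch $k$ it follows a map from level-$l_k$ cells to $b_0,\dots,b_{m_k}$. Within the epoch, this map can change only just after one of the first $n_k$ plays of a cell-action pair, where $n_k=o(T_k)$. The map may be computed in any way from all earlier data. R-MAX with stationary policies has this form, with $n_k$ the number of plays after which a pair is declared known.

**Theorem 3.4:** *No learner that freezes is universal, whatever its levels and action counts.*

**Learning Time:** RHS wanted a learning time polynomial in the size of the first adequate level. The following definition says what adequate should mean when cells are not Markov.

**Definition 3.5:** A *level-$l$ certificate for $\gamma\in[0,1]$ on $U\subseteq S$* is a pair of functions $h:S\to[0,B]$ and $u:S\to A$, where $B\ge1$, that are constant on level-$l$ cells and satisfy

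$$\int\big(r+h(s')\big)\,dp\ \ge\ \gamma\,|u(s)|+h(s)\qquad\text{for all }s\in U\text{ and }p\in K(s,u(s)).\tag{3}$$

This constrains one action in each cell, in one direction. The bound $B$ plays the role of the mixing time.

**Theorem 3.6:** *Fix the sequence $(b_j)$. Suppose there is a level-$l$ certificate for $\gamma$ on $S$ whose actions are among $b_0,\dots,b_m$ and have length at least $\tau_0$. With probability at least $1-\delta$, QGRID with the standard schedule has $R(t)\ge(\gamma-\epsilon)t$ for all $t\ge t_0$, where $t_0$ is polynomial in $2^{dl}$, $m$, $B$, $1/\tau_0$, $1/\epsilon$, and $\ln(1/\delta)$. If $(b_j)$ is dense, such a certificate exists for every $\gamma\in[0,\inf_Sg)$.*

The learner knows none of these parameters. Suppose, for instance, that she has a teacher in the following sense. For some fixed $h$ and for each cell, every discovery has conditional probability at least $\beta$ of having length at least $\tau_0$ and satisfying (3) on that cell. Then $m=\lceil\beta^{-1}\ln(2^{dl}/\delta)\rceil$ suffices with probability $1-\delta$. The number of actions, useful or not, does not enter the bound.

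## 4 WALKING ROBOTS

### 4.1 Falling and standing up

Let the state consist of a robot's posture and velocities, assumed bounded, and let the reward measure forward progress. Suppose that the MDP is continuous, and that from every state some policy reaches a standing state $s^\circ$ with probability 1.

Given $s$ and $\epsilon$, choose $t_1$ so that $s^\circ$ is reached by time $t_1$ with probability at least $1-\epsilon$. Continuing with any policy from $s^\circ$ gives $E_s[R(t+t_1)]\ge(1-\epsilon)E_{s^\circ}[R(t)]$. Hence $g(s)\ge g(s^\circ)$ for all $s$.

By Theorem 3.1, QGRID learns to walk as fast as any controller can from standing. It is not told how to stand up or how long that takes. The best gait need not be periodic or stable.

### 4.2 Hidden state

A robot may also be unaware of some of its state variables. One can leave those variables to nature and apply Theorem 3.1, but this gives no credit for what could be inferred about them. We now compete with a DM who knows the model and makes such inferences perfectly.

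Let the hidden state lie in a compact metric space $X$. Playing $a$ at $x$ produces a reward $r\in[0,|a|]$, a sensor reading $o\in[0,1]^d$, and a new hidden state. Their joint law is weakly continuous in $(x,a)$. Policies see only actions, rewards, and readings. Let $g(\mu)$ be the optimal gain when the initial state has law $\mu$, and let $\Omega$ be the limit set of the hidden states.

**Theorem 4.1:** *There is one learner, which knows nothing about $X$, such that in every such system with complete discovery, almost surely*

$$\liminf_{t\to\infty}R(t)/t\ \ge\ \inf\{g(\mu):\mu(\Omega)=1\}.$$

*In particular, it is optimal whenever $g(\mu)$ does not depend on $\mu$.*

No observability or filter stability is assumed. The learner is QGRID with one cell, whose actions are finite controllers. It enumerates these controllers, so we make no claim that it is efficient.

## 5 RELATED WORK

Kearns and Singh (2002) and Brafman and Tennenholtz (2002) showed how to learn finite MDPs in polynomial time. Halpern, Rong, and Saxena (2010) added the discovery of actions.

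For average reward on continuous spaces, Ormoneit and Glynn (2002) prove consistency of kernel methods, and Saldi, Yüksel, and Linder (2017) prove convergence of finite models. Both impose ergodicity conditions. Ortner and Ryabko (2012) bound regret assuming Hölder continuous transition probabilities and a solution to the Poisson equation. Closest to our setting are Kara and Yüksel (2023), who study quantized Q-learning under weak continuity. They assume a minorization condition and learn from a separate exploration policy, and they suggest an online version under ergodicity conditions. Theorem 3.1 is an online result with no such conditions.

Closest to our algorithm are Dong, Van Roy, and Zhou (2022). They analyze optimistic Q-learning with a growing horizon on non-Markov states. Their asymptotic loss is bounded by the variation of the optimal discounted action values within a cell, maximized over all long horizons. Continuity controls that variation only one horizon at a time. A certificate replaces it by a one-sided condition that can always be met. The use of discounted Q-learning for average reward follows Wei et al. (2020), and exploration by optimistic initial values was analyzed by Even-Dar and Mansour (2001).

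Treating the position within a cell as an adversary's choice goes back to Moore and Atkeson (1995). Our construction of certificates adapts the truncated value iteration used for energy games (Brim et al. 2011). Appel and Kosoy (2025) and Liu et al. (2026) obtain square-root regret against an unobserved adversary in finite episodic problems. We do not try to match that rate.

Universal consistency originates with Stone (1977). Blanchard, Hanneke, and Jaillet (2023) study it for contextual bandits, where actions do not affect the state. For hidden states, Even-Dar, Kakade, and Mansour (2005) treat finite connected POMDPs. Demirci, Kara, and Yüksel (2023) treat compact ones under a contraction condition on the filter. Searching a countable family of strategies or environments, as in Theorem 4.1, is an idea of de Farias and Megiddo (2006) and Ryabko and Hutter (2008). What we add is that one countable family suffices for all compact continuous systems.

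## 6 CONCLUSION

Compactness and continuity are enough for a robot to learn on its own, once the guarantee accounts for where the robot ends up. Q-learning on a refining grid achieves this, while methods that freeze their estimates do not.

Several questions remain. We have not shown that the assumption $\eta_k\ln T_k\to0$ is necessary. The number of cells is exponential in the dimension, and it would be useful to know which function approximators preserve the floor on which our proof rests. We would also like an efficient form of Theorem 4.1.

## Appendix

We begin with two lemmas. We then prove the positive results, followed by the negative ones, recalling each statement briefly.

Several proofs use the Azuma–Hoeffding inequality with weights $\eta(1-\eta)^i$, whose squares sum to at most $\eta$. If each term lies in a fixed interval of length $c$, the weighted sum of the terms exceeds the weighted sum of their conditional means by $y$ with probability at most $\exp(-2y^2/(c^2\eta))$. The same bound holds for falling short by $y$.

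### A.1 One epoch

Number the Q-learning steps of an epoch $0,1,\dots$. Step $j$ starts in cell $z_j$ with values $V_j$, and has reward $r_j$ and duration $\tau_j$. For Theorem 4.1 we allow random durations, and assume only that $0\le r_j\le\tau_j\le H$.

**Lemma A.1:** *Let $\gamma\in[0,1]$, let $\epsilon,\tau_0\in(0,1]$, and let $B\ge1$. Let $h$ map cells to $[0,B]$. For each cell $z$, let $u(z)$ be an action in the table whose duration always lies in $[\tau_0,B]$. Suppose that whenever $u(z_j)$ is played from a state in a Borel set $U$, the variable*

$$\xi_j=r_j-\gamma\tau_j+h(z_{j+1})-h(z_j)$$

*has nonnegative mean given the past. Then, except with probability*

$$\frac{2NT}{\tau_0}\exp\Big(-\frac{\epsilon^2\tau_0^2}{8B^2\eta}\Big),\tag{4}$$

*the following holds for every $n$ such that steps $0,\dots,n-1$ of the epoch all start in $U$:*

$$\sum_{j<n}r_j\ \ge\ \Big(\gamma-\epsilon-\frac BH-\eta\Big)\sum_{j<n}\tau_j-\frac{NH}{\eta}.\tag{5}$$

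**Proof:** We first relate rewards to values. By induction, all entries stay in $[0,H]$. Since play is greedy, step $j$ changes the entry played by $\eta e_j$, where

$$e_j=r_j+(1-\tau_j/H)V_j(z_{j+1})-V_j(z_j).$$

Hence, at any time in the epoch,

$$\text{the sum of the }e_j\text{ over the plays of any one entry is at least }-H/\eta.\tag{6}$$

If $z_{j+1}\ne z_j$, then $V_{j+1}(z_{j+1})=V_j(z_{j+1})$. If $z_{j+1}=z_j$, then $|e_j|\le\tau_j$, so these two values differ by at most $\eta\tau_j$. Since $V_0=H$,

$$\sum_{j<n}\big(V_j(z_{j+1})-V_j(z_j)\big)\le V_n(z_n)-V_0(z_0)+\eta\sum_{j<n}\tau_j\le\eta\sum_{j<n}\tau_j .$$

Summing (6) over the entries now gives

$$\sum_{j<n}r_j\ \ge\ \sum_{j<n}\tau_j\Big(\frac{V_j(z_{j+1})}H-\eta\Big)-\frac{NH}\eta.\tag{7}$$

Next we show that the values stay above the floor $f(z)=(\gamma-\epsilon)H+h(z)-B$. Let $\xi_{z,i}$ be the value of $\xi_j$ at the $i$th play of $(z,u(z))$. Set it to 0 if that play does not occur before the first step that starts outside $U$. These variables lie in $[-2B,2B]$ and have nonnegative conditional means. There are at most $2T/\tau_0$ such plays. So, except with probability (4),

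$$\sum_{\iota\le i}\eta(1-\eta)^{i-\iota}\xi_{z,\iota}\ \ge\ -\epsilon\tau_0\qquad\text{for all }z\text{ and all }i\le2T/\tau_0.\tag{8}$$

Assume (8). We show by induction on $j\le n$ that $Q_j(z,u(z))\ge f(z)$ for every $z$, and hence $V_j\ge f$. This is clear for $j=0$. Suppose that $V_j\ge f$ and that step $j$ plays $u(z_j)$. Since $f\le(\gamma-\epsilon)H$, the target of the update satisfies

$$r_j+(1-\tau_j/H)V_j(z_{j+1})-f(z_j)\ \ge\ r_j+h(z_{j+1})-h(z_j)-(\gamma-\epsilon)\tau_j\ \ge\ \xi_j+\epsilon\tau_0 .$$

By the induction hypothesis, this also held at all earlier plays of the same entry. Initially the entry exceeded $f(z)$ by at least $\epsilon H\ge\epsilon\tau_0$. So after its $i$th play,

$$Q(z,u(z))-f(z)\ \ge\ \epsilon\tau_0+\sum_{\iota\le i}\eta(1-\eta)^{i-\iota}\xi_{z,\iota}\ \ge\ 0 .$$

This completes the induction. Substituting $V_j\ge(\gamma-\epsilon)H-B$ into (7) gives (5). ∎

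### A.2 Existence of certificates

**Lemma A.2:** *Let $(b_j)$ be dense and let $\gamma\in[0,1]$. For each $n\ge1$ there is a level-$n$ certificate for $\gamma$ on a union of cells $U_n$, with $B=n$ and actions among $b_0,\dots,b_n$, such that every compact set on which $g>\gamma$ lies in the interior of some $U_n$, relative to $S$.*

**Proof:** For bounded Borel $h$, write

$$F_ah(s)=\inf_{p\in K(s,a)}\int\big(r-\gamma|a|+h(s')\big)\,dp .$$

Let $h_0=0$. On each level-$n$ cell $z$, let $h_n$ take the value

$$\max\Big\{0,\ \max_{i\le n}\ \inf_{s\in z}F_{b_i}h_{n-1}(s)\Big\},$$

and let $u_n$ be an action attaining the inner maximum. Cells shrink and the action list grows with $n$, so induction gives $0\le h_{n-1}\le h_n\le n$. The sets $U_n=\{h_n>0\}$ therefore increase. For $s\in U_n$,

$$h_n(s)\le F_{u_n(s)}h_{n-1}(s)\le F_{u_n(s)}h_n(s),$$

which is (3).

Let $\underline h_n$ be the largest lower semicontinuous function below $h_n$, and let $w=\sup_n\underline h_n$. Then $w:S\to[0,\infty]$ is lower semicontinuous. If $w(s)>0$, then $s$ is interior to some $U_n$. By compactness, it suffices to show that $w(s)=0$ implies $g(s)\le\gamma$.

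We claim that for every $(s,a)$ there is $p\in K(s,a)$ with

$$\int\big(r-\gamma|a|+w(s')\big)\,dp\ \le\ w(s).\tag{9}$$

We may assume that $w(s)<\infty$. By density, choose $a_n\in\{b_0,\dots,b_n\}$ with $a_n\to a$. Choose $y_n$ within $1/n$ of $s$ with $h_n(y_n)\le w(s)+1/n$. By the definition of $h_n$, there are $x_n$ in the level-$n$ cell of $y_n$ and $p_n\in K(x_n,a_n)$ with

$$\int\big(r-\gamma|a_n|+h_{n-1}(s')\big)\,dp_n\le w(s)+2/n .$$

Then $x_n\to s$. A subsequence of $(p_n)$ converges to some $p$, and $p\in K(s,a)$ because the graph of $K$ is closed. For fixed $i$, the function $\underline h_i$ is bounded, lower semicontinuous, and below $h_{n-1}$ for $n>i$. The portmanteau theorem gives

$$\int\big(r-\gamma|a|+\underline h_i(s')\big)\,dp\le w(s).$$

Monotone convergence in $i$ gives (9).

We now use a selection theorem (Bertsekas and Shreve 1978, Proposition 7.33). It states that if $Y$ is metrizable, $Z$ is compact metrizable, and an extended real function is lower semicontinuous on a closed subset of $Y\times Z$, then a minimizer over each nonempty section can be chosen as a Borel function of $y\in Y$. Apply this to $p\mapsto\int(r+w)\,dp$ on the graph of $K$. It gives a Borel rule for nature that satisfies (9).

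Suppose that $w(s_0)=0$ and that nature follows this rule. Under any policy, $w(s_n)+\sum_{j<n}(r_j-\gamma\tau_j)$ is a supermartingale starting at 0. Let $J$ be the first $n$ with $\sum_{j<n}\tau_j\ge t$, or $\infty$ if there is none. Since $w\ge0$, optional stopping gives $E\sum_{j<\min(J,n)}r_j\le\gamma(t+1)$. Letting $n\to\infty$ gives $E[R(t)]\le\gamma(t+1)$. Thus $g(s_0)\le\gamma$. ∎

### A.3 The positive results

**Theorem 3.1:** *Under (2) and complete discovery, QGRID satisfies (1).*

**Proof:** Condition on a dense sequence $(b_j)$. Fix rational $\gamma,\epsilon\in(0,1)$ and an integer $n\ge1$. For all large $k$ we have $l_k,m_k\ge n$. Lemma A.1 then applies in epoch $k$ to the $n$th certificate of Lemma A.2, with $\tau_0=\min_{i\le n}|b_i|$.

By (2), $N_k\le T_k$ for large $k$. Since $\eta_k\ln T_k\to0$, the probabilities (4) are summable. By the Borel–Cantelli lemma, the conclusion of Lemma A.1 almost surely holds in all but finitely many epochs. There are countably many triples $(\gamma,\epsilon,n)$, so almost surely this is true for each of them.

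Fix such an outcome, and take rationals with $0<2\epsilon<\gamma<\inf_\Omega g$. If there are none, (1) is trivial. The set $\Omega$ is compact, so it lies in the interior of some $U_n$. Since $S$ is compact, all but finitely many of the states $s_j$ lie in $U_n$. Thus (5) holds throughout every sufficiently late epoch, and in those epochs $B/H_k+\eta_k\le\epsilon$.

Let $t$ fall in epoch $k$. We sum (5) over epochs, and allow for exploration and for the action in progress. This gives

$$R(t)\ \ge\ (\gamma-2\epsilon)t-C-H_k-\sum_{i\le k}\Big(m_i+\frac{N_iH_i}{\eta_i}\Big),$$

where the finite constant $C$ accounts for the early epochs. By (2), the subtracted terms are $o(2^k)$, while $t\ge2^k-2$. So $\liminf R(t)/t\ge\gamma-2\epsilon$. Let $\epsilon\to0$ and $\gamma\to\inf_\Omega g$. ∎

**Theorem 3.6:** *A certificate for $\gamma$ on $S$ gives average reward $\gamma-\epsilon$ in polynomial time, and one exists if $\gamma<\inf_Sg$ and $(b_j)$ is dense.*

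**Proof:** Existence is Lemma A.2 applied to the compact set $S$.

For the time bound, write $\theta=T_k^{1/5}$, so that $N_k\le2\theta^2$. If $\theta\ge\max(2^{dl},m)$, then Lemma A.1 applies in epoch $k$. If also $\theta\ge(8B^2/(\epsilon\tau_0)^2)^2$, then (4) is at most $4\theta^8e^{-\sqrt\theta}$. These bounds sum to at most $\delta$ over the epochs with $\theta\ge C_0(1+\ln^2(1/\delta))$, where $C_0$ is an absolute constant.

Let $k_0$ be the first epoch that meets these three conditions. Then $T_{k_0}$ is polynomial in the stated parameters. From epoch $k_0$ on, the terms $B/H$, $\eta$, and $NH/\eta$ in (5), together with exploration, cost $O(B\theta^4)$ per epoch. So with probability at least $1-\delta$, for all $t$,

$$R(t)\ge(\gamma-\epsilon)t-O(T_{k_0})-O(Bt^{4/5}).$$

Applying this with $\epsilon/2$ in place of $\epsilon$ gives the result. ∎

**Theorem 4.1:** *With hidden states, one learner almost surely earns at least $\inf\{g(\mu):\mu(\Omega)=1\}$.*

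**Proof:** Condition on a dense sequence $(b_j)$. A *finite controller of size $n$* plays between 1 and $n$ actions from $b_0,\dots,b_n$ and then stops. Each of its decisions is drawn with rational probabilities that depend on its earlier choices and on the level-$n$ dyadic cubes containing its earlier pairs $(r,o)$. A *routine* is a finite mixture of such controllers with rational weights. There are countably many routines. List them, starting with the one that plays $b_0$ once.

The learner runs QGRID with one cell and the standard $m_k,H_k,\eta_k$. In epoch $k$ its table contains those of the first $m_k$ routines whose controllers have size at most $m_k$. Since $m_k\le H_k$, their durations are at most $H_k$.

Fix a rational $\gamma\in(0,1)$. The *surplus* of a controller at $x$ is the expectation, from hidden state $x$, of its total reward minus $\gamma$ times its duration. We prove the following claim. *If $\Lambda\subseteq X$ is nonempty and compact, and $g(\mu)>\gamma$ for every law $\mu$ on $\Lambda$, then some routine has positive surplus on a neighborhood of $\Lambda$.*

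First fix $\mu$ on $\Lambda$. There are a policy and a time $t>0$ with $E_\mu[R(t)]>\gamma(t+1)$. Stop the policy once time $t$ has elapsed or $n$ actions have been played. For large $n$, its mean surplus under $\mu$ is positive. By fixing the random seed, we may describe it by Borel rules $u_1,\dots,u_n$ from histories to $A\cup\{\text{stop}\}$, where $u_1$ does not stop.

Call a rule *smooth* if it is a continuous map from histories to distributions on a finite subset of $\{\text{stop},b_0,b_1,\dots\}$. We make the rules smooth from last to first, keeping the mean surplus positive.

Suppose that the rules after $u_j$ are smooth. By weak continuity, the expected surplus from stage $j$ on is a bounded continuous function of the history, the hidden state, and the $j$th decision. The law of the history and hidden state at stage $j$ does not depend on $u_j$. Replace each action chosen by $u_j$ with the nearest of $b_0,\dots,b_i$. By dominated convergence, the mean surplus stays positive for large $i$. The rule is now a Borel map to the vertices of a simplex. Bounded continuous functions are dense in $L^1$ of the law of the history. Projecting a close continuous approximation onto the simplex therefore gives a smooth rule that keeps the mean surplus positive.

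The surplus of a controller with smooth rules is continuous in $x$. Let $\mathcal F\subseteq C(\Lambda)$ be the convex hull of these functions. Suppose that $\mathcal F$ misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems then give a law $\mu$ on $\Lambda$ with $\int f\,d\mu\le0$ for all $f\in\mathcal F$, contrary to what we have just shown. So some finite mixture has surplus at least $c>0$ on a neighborhood of $\Lambda$.

This mixture uses finitely many actions, so its histories lie in compact sets, on which its rules are uniformly continuous. Rounding the inputs to a fine grid, and the probabilities and weights to rationals, changes the surplus by less than $c$, uniformly in $x$. This proves the claim.

For each routine and each rational $\gamma$ and $\epsilon$, apply Lemma A.1 with $h=0$. Take $B$ to be the largest size of the routine's controllers, $\tau_0$ the length of their shortest action, and $U$ the set of hidden states at which the routine has nonnegative surplus. This is again a countable family. By the claim, if $\gamma<\inf\{g(\mu):\mu(\Omega)=1\}$, then one of these sets $U$ is a neighborhood of $\Omega$. The rest of the proof of Theorem 3.1 applies unchanged. ∎

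### A.4 The negative results

**Theorem 3.3:** *QGRID is universal if and only if (2) holds, and no learner can do without complete discovery.*

**Proof:** If discovery is not complete, then by separability some nonempty open set $O$ is missed with positive probability. Take one state and the reward $|a|\min(1,\operatorname{dist}(a,A\setminus O))$. Then $g>0$, but every learner earns 0 when $O$ is missed.

Theorem 3.1 shows that (2) is sufficient. Suppose now that QGRID is universal. We test it on five continuous MDPs with constant gain. In each, $A=\{b_0,b_1,\dots\}$ is infinite and discrete, and actions have unit length. In each we name certain plays as *mistakes*, in such a way that $R(t)$ is at most $gt+O(1)$ minus a positive constant times the number of mistakes and explorations. Universality then implies that, almost surely, epoch $k$ ends at time $(2+o(1))T_k$ and contains $o(T_k)$ mistakes.

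Write $\Delta=H-Q$ and $\lambda=1-1/H$. A greedy play with reward $r$ that stays in its cell updates its entry by

$$\Delta\leftarrow\Delta+\eta(1-r-\Delta/H).\tag{10}$$

*Step 1: $l_k\to\infty$.* Suppose that $l_k=l$ infinitely often. Take two states in the same level-$l$ cell, and draw the next state uniformly. Action $b_0$ pays 1 in the first state, and the other actions pay 1 in the second. All other plays pay 0 and are mistakes. When $l_k=l$, each play is a mistake with conditional probability $1/2$, a contradiction.

*Step 2: $m_k\to\infty$.* If $m_k\le m$ infinitely often, take one state in which $b_{m+1}$ pays 1 and all other plays pay 0 and are mistakes. Those epochs consist entirely of mistakes.

*Step 3: $m_kH_k/(\eta_kT_k)\to0$.* Take one state, in which $b_0$ pays $1/2$. The other actions pay 0 and are mistakes. In a late epoch, $b_0$ is played more than $T/2$ times. By (10), just before its last play,

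$$\Delta(b_0)\ge\frac H2\big(1-e^{-\eta T/(2H)}\big)\ge\frac{\min(H,\eta T)}8 .$$

Since play is greedy, every other action has $\Delta$ at least this large at that moment. A play raises $\Delta$ by at most $\eta$. So there are at least $m\min(H/\eta,T)/8$ mistakes, and this must be $o(T)$.

*Step 4: $H_k\to\infty$.* Suppose that $H_k\le C$ infinitely often, and choose $L\ge1$ with $(1-1/C)^L\le1/4$. Take a cycle of states $0,\dots,4L-1$. At state 0, action $b_0$ advances. The other actions stay there, pay $1/2$, and are mistakes. Elsewhere every action advances. Advancing pays 0 from states $0,\dots,L-1$ and pays 1 from the rest. Thus $g=3/4$.

Consider a late epoch with $H\le C$. By Steps 1 and 2, the states are in different cells and $m\ge1$. By (10), $V(0)\ge H/2$ throughout. Suppose that a lap begins at step $j$, and that its first $L$ steps lie in the epoch. With $e_j$ as in Lemma A.1, telescoping gives

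$$\sum_{i<L}\lambda^ie_{j+i}=\lambda^LV_{j+L-1}(L)-V_j(0)\le-H/4 .$$

Sum this over all such laps. For each $i$, apply (6) to the entries that advance from state $i$. At most two of their plays belong to other laps, and $|e_j|\le H$. So the total is at least $-L\big((m+1)H/\eta+2H\big)$. The number of such laps is thus at most $4L((m+1)/\eta+2)$, which is $o(T)$ by Step 3. Almost all plays are then mistakes, a contradiction.

*Step 5: $N_kH_k/(\eta_kT_k)\to0$.* Let $S$ consist of the origin and the cube $[\frac12,1]^d$. At the origin, $b_0$ pays 1 and leads to a uniform point of the cube. The other actions pay $3/4$ and stay. In the cube, every action pays 0 and returns to the origin. Thus $g=3/4$, and each excursion to the cube is a mistake.

In a late epoch the cube has $N'=2^{-d}N$ entries. Let $\Sigma$ be the sum of $\Delta$ over these entries. Let $x$ be the value of $\Delta$ for $b_0$ at the origin, and let $Y(z)=\min_a\Delta(z,a)$. An excursion through cell $z$ changes $x$ and then $\Sigma$, to

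$$x'=(1-\eta)x+\eta\lambda Y(z),\qquad \Sigma'\le\Sigma+\eta\big(1+x'-Y(z)\big).$$

Since $\eta Y(z)\ge x'-(1-\eta)x$, it follows that

$$\Sigma'+(1-\eta)x'\le\Sigma+(1-\eta)x+\eta .$$

If the epoch starts in the cube, its first step adds $\eta$ to $\Sigma$. So $\Sigma\le\eta i$ just before the $i$th excursion, and the conditional mean of $Y(z)$ on that excursion is at most $\eta i/N'$.

This mean is at most $H/16$ for $i\le I=\min(T,\lfloor N'H/(16\eta)\rfloor)$. Now $x$ is an exponentially weighted sum of the variables $\lambda Y(z)\in[0,H]$. So $x\le H/8$ until excursion $I+1$ begins, except with probability $Te^{-1/(128\eta)}$. These probabilities are summable over the epochs.

While $x\le H/8$, a staying action is greedy only if its $\Delta$ is at most $H/8$. By (10), playing it then raises $\Delta$ by at least $\eta/8$. So there are at most $m(H/\eta+1)=o(T)$ stays before excursion $I+1$. The epoch has $(1-o(1))T$ stays in all, so it has more than $I$ excursions. Hence $I=o(T)$, which gives $NH/(\eta T)\to0$. ∎

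**Theorem 3.4:** *No learner that freezes is universal.*

**Proof:** Suppose that one is. We use the action space of the previous proof. The states lie on the first coordinate axis. There are a home state, states $x_j,y_j,v_j$ for $j\ge2$, and two limit states $x_\infty=\lim x_j=\lim y_j$ and $v_\infty=\lim v_j$. All are distinct, and each $x_j$ has an irrational coordinate. The transitions are as follows.

- At home, action $b_{i_j}$ pays 0 and leads to $x_j$.
- At $x_j$, action $b_0$ pays 0 and *slips* to $y_j$ with probability $\epsilon_j\le1/(2j)$. If it does not slip, it moves to $v_j$ with probability $1/j$, and otherwise stays.
- At $v_j$, action $b_0$ pays 1. It moves home with probability $1/j^2$, and otherwise stays.
- At $y_j$, $x_\infty$, and $v_\infty$, action $b_0$ stays, and pays 0, 0, and 1 respectively.
- Every other play pays 0 and leads home.

This MDP is continuous. Call the route from home through $x_j$ and $v_j$, returning home after a slip, *loop $j$*. It reaches $v_j$ with some probability $q\ge1/2$, and its gain is

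$$\frac{j^2}{(2-q)/q+j/(1-\epsilon_j)+j^2}.$$

This lies between $j^2/(3+2j+j^2)$ and $G_j=j^2/(1+j+j^2)$, and equals $G_j$ when $\epsilon_j=0$. Hence $g=1$ at every state. Note that $G_j$ is strictly increasing.

We choose $i_j$, $\epsilon_j$, $y_j$, and an epoch $k_j$ inductively, starting from $i_1=k_1=1$. Take $i_j>i_{j-1}$ larger than $m_k$ for every $k\le k_{j-1}$. Let $M_j$ be the finite MDP consisting of home and loops $2,\dots,j$, with $\epsilon_j=0$. Its optimal gain is $G_j$ everywhere, so the learner attains $G_j$ almost surely, and spends $o(t)$ time exploring.

By the martingale law of large numbers, almost surely every limit of the empirical state-action frequencies in $M_j$ is a stationary occupation measure. The extreme points of that set are the loops and classes with zero reward. So only the measure of loop $j$ has gain $G_j$. It follows that the frequency of the pair $(x_j,b_0)$ converges to $\phi=j/(1+j+j^2)$. The pair is played $(1+o(1))\phi T_k$ times before epoch $k$, and $(3/2+o(1))\phi T_k$ times before the middle of that epoch.

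For a large $k>k_{j-1}$, set $\epsilon_j=1/(\phi T_k)$. Put $y_j$ within $1/j$ of $x_j$ and in the same level-$l_k$ cell. Couple the new run with the run in $M_j$ until the first slip at $x_j$. The number of plays of $(x_j,b_0)$ up to that slip is geometric, and independent of the run in $M_j$. It lies between $1.1\,\phi T_k$ and $1.4\,\phi T_k$ with probability tending to $e^{-1.1}-e^{-1.4}>1/20$.

Since $n_k=o(T_k)$, we can therefore choose $k=k_j$ so large that $\epsilon_j\le1/(2j)$ and the following has probability at least $1/20$: the first slip at $x_j$ occurs in the first half of epoch $k$, after the first $n_k$ plays of the pair in that epoch.

On this event, the learner's map prescribes $b_0$ in the cell containing $x_j$ and $y_j$. Further plays of that pair cannot change the map. So the learner stays at $y_j$ and earns nothing for the rest of the epoch, and her average reward at its end is at most $3/4$.

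In the final MDP, the loops after $j$ cannot be entered until epoch $k_j$ is over. So for every $j$ this event has probability at least $1/20$ there as well. By Fatou's lemma, with probability at least $1/20$ it occurs for infinitely many $j$. Then $\liminf R(t)/t\le3/4<g$, a contradiction. ∎
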